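\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\M{\mathsf{M}}
\newcommand\cL{\mathcal{L}}
\newcommand\cF{\mathcal{F}}
\newcommand\cV{\mathcal{V}}
\newcommand{\rect}{\textnormal{rect}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Termination of the Greedy Approximation of a Step Function\\ with Rectangular Windows is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rivero and Vellucci gave a closed form for each iteration of the matching pursuit (MP) of a step function with the wavelet dictionary of a rectangular window. We show that the expansion as a whole admits no such solution. In exact arithmetic, this MP simulates any Turing machine on a suitable sequence of zeros and ones. Hence it is undecidable whether the residual of a binary sequence ever vanishes, and no computable function of the sample size $N$ bounds the length of the finite expansions. Moreover, no multitape Turing machine decides whether the $m$th residual vanishes in time $g(N)m^{1-\eta}$ with $g$ computable and $\eta>0$. For sequences of positive integers, termination is undecidable at one fixed sample size, and this also holds for the full waveform dictionary with modulations. The dictionaries are not altered: the machine is encoded entirely in the data.
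\end{abstract}

\section{Introduction}

A time series with breaks is naturally described by a sum of rectangular pulses. The matching pursuit of Mallat and Zhang \cite{MZ} builds such a sum one pulse at a time. It finds the window that correlates best with the residual, subtracts the mean over that window, and repeats. Rivero and Vellucci \cite{RV} showed that for a step function with $N$ unit steps the best window is found among the blocks of consecutive samples. This gives a closed form for every iteration and a cost of $O(mN^3)$ arithmetic operations for $m$ iterations. They also showed that modulations of the window are not needed in the first iteration if the data have one sign.

One would like to continue from a single iteration to the whole expansion. The residuals stay in an $N$-dimensional space, the relevant windows are finite in number, and the only operation is averaging. It is therefore reasonable to ask for a test that recognizes the signals with a finite expansion, for a bound on the length of these expansions, or for a way to reach iteration $m$ without passing through the earlier ones. We prove that the first two do not exist and give a lower bound for the third. All three results hold for data that take only the values $0$ and $1$.

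Negative results on greedy approximation usually rely on the freedom to choose the dictionary. Natarajan \cite{Nat} and Davis, Mallat and Avellaneda \cite{DMA} proved that best sparse approximation is NP-hard when the dictionary is part of the input. The latter paper also studies MP as a dynamical system and exhibits chaotic behavior. Livshits \cite{Liv} and Klusowski and Siegel \cite{KS} construct dictionaries on which MP converges slowly. Other iterative methods are known to be hard to predict. The $k$-means method can need exponentially many iterations \cite{Vat}, and predicting it is PSPACE-complete \cite{RW}, as is predicting the simplex method with Dantzig's rule \cite{FS}. Those methods move through a finite set of states, so questions about their outcome remain decidable.

The work closest to ours is the simulation of Turing machines by piecewise affine maps, due to Moore \cite{Moo}, Koiran, Cosnard and Garzon \cite{KCG}, and Siegelmann and Sontag \cite{SS}. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} use such simulations to show that stability and mortality are undecidable. We borrow the standard encoding of a tape by rational numbers from this literature. There, however, the map is designed for the machine. Here the map is given, all windows compete at every iteration, and we may choose only the signal. Our task is to make the lengths and heights of its steps act as the program.

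The results are stated in Section \ref{sec:main}. Section \ref{sec:prel} contains the notation and five lemmas, and Section \ref{sec:proofs} the proofs of the two theorems. The computational consequences are derived in Section \ref{sec:comp}, and Section \ref{sec:ill} gives two small examples.

\subsection{Main Results}\label{sec:main}

Let $\rect=\one_{[-1/2,1/2]}$. As in \cite{RV}, a sequence $a=(a_1,\dots,a_N)$ is identified with the step function
\[
f_a(x)=\sum_{j=1}^N a_j\,\rect(x-j).
\]
The \emph{waveform dictionary} consists of the atoms
\[
G_{I,\xi}(x)=|I|^{-1/2}\,\one_I(x)\,e^{2\pi i\xi x},\qquad I\subset\R\text{ an interval},\quad 0<|I|<\infty,\quad \xi\in\R,
\]
and the \emph{wavelet dictionary} of those with $\xi=0$. A \emph{run} of MP on $f$ is a sequence
\[
R^0f=f,\qquad R^{m+1}f=R^mf-\langle R^mf,G_m\rangle G_m,
\]
where $G_m$ is any atom of the dictionary that maximizes $|\langle R^mf,G\rangle|$. All arithmetic is exact. The \emph{length} of the run is the least $m$ with $R^mf=0$, or $\infty$ if there is none. A run of finite length \emph{terminates}.

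By a machine we mean a deterministic multitape Turing machine. We say that $a$ \emph{simulates} the machine $\M$ on the input $w$, with constant $C$, if the following two statements hold.
\begin{itemize}
\item If $\M$ does not halt on $w$, then no run on $f_a$ terminates.
\item If $\M$ halts on $w$ after $T$ steps, then every run on $f_a$ has length between $T$ and $C(T+1)$.
\end{itemize}
Since this concerns every run, the rule for breaking ties plays no role.

\begin{theorem}\label{T-int}
From a machine $\M$ one can compute integers $N$ and $C$ with the following property. From each input $w$ one can compute a sequence of $N$ positive integers, each with at most $C(|w|+1)$ digits, that simulates $\M$ on $w$ with constant $C$. The same sequence works for the wavelet dictionary and for the waveform dictionary.
\end{theorem}

Thus the sample size depends only on the machine, and each step of the machine costs a bounded number of iterations. If the sample size is allowed to depend on the input, then two data values are enough.

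\begin{theorem}\label{T-bin}
From a machine $\M$ and an input $w$ one can compute an integer $C$ and a finite sequence of zeros and ones that simulates $\M$ on $w$ with constant $C$ for the wavelet dictionary.
\end{theorem}

These examples limit any extension of the solution in \cite{RV}.

\begin{corollary}\label{C-main}
Fix any rule for breaking ties.
\begin{enumerate}
\item[(i)] There is an $N$ such that, for either dictionary, it is undecidable whether MP terminates on a given sequence of $N$ positive integers.
\item[(ii)] For the wavelet dictionary it is undecidable whether MP terminates on a given binary sequence. No computable function of $N$ bounds the lengths of the terminating runs on $\{0,1\}^N$.
\item[(iii)] Let $g$ be computable and $0<\eta<1$. For the wavelet dictionary, no machine decides whether $R^mf_a=0$ in $O(g(N)\,m^{1-\eta})$ steps for all $N$, all $a\in\{0,1\}^N$ and all $m\ge1$ written in binary.
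\end{enumerate}
\end{corollary}

Part (iii) uses no unproved hypothesis from complexity theory.

\section{Preliminaries}\label{sec:prel}

\subsection{The Matching Pursuit on a Partition}

Runs are preserved by translations and dilations of the variable and by multiplication of the signal by a nonzero constant. We may therefore work with step functions that have rational breakpoints and values, and clear denominators at the end.

For a real function $f$, the \emph{score} of an interval $I$ is
\[
|\langle f,G_{I,0}\rangle|^2=\frac1{|I|}\Big(\int_If\Big)^2 .
\]
An interval of maximal score is \emph{optimal}. We say that MP \emph{selects} $I$ when it uses $G_{I,0}$. The effect is to subtract from $f$, on $I$, its mean over $I$.

\subsection{Useful Lemmas}

The first lemma is the observation behind \cite[Theorem 1.2]{RV}. We need it for every maximizer and for cells of unequal length.

\begin{lemma}\label{L-cells}
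Let $f\ne0$ be real, constant on each of finitely many consecutive bounded intervals, called cells, and zero elsewhere. Then an optimal interval exists. Every optimal interval is a union of cells, and $f$ is nonzero on its first and last cell.
\end{lemma}

\begin{proof}
The score is continuous in the endpoints and tends to zero with $|I|$. A positive score increases when an end piece on which $f=0$ is removed. Hence the maximum exists and is positive. If an endpoint moves inside a cell, the score is a function of $t=|I|$ of the form
\[
(A+Bt)^2/t=A^2/t+2AB+B^2t .
\]
This has no local maximum unless $A=B=0$.
\end{proof}

There are finitely many unions of cells, and their scores depend continuously on the lengths and values of the cells. So a union that is not optimal stays so under small perturbations. We refer to this as \emph{continuity}.

We next describe a space of signals that MP never leaves. Throughout, $\varepsilon=10^{-4}$.

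\begin{definition}
Intervals $J_1,\dots,J_\nu$ of lengths $\tau_1^2,\dots,\tau_\nu^2$ form a system of \emph{islands} if $\sum\tau_i\le\varepsilon$ and the $100\tau_i$-neighborhoods $Q_i$ of the $J_i$ are disjoint subsets of $[1/3,2/3]$.
\end{definition}

Any positive rational lengths with $\sum\tau_i\le\varepsilon$ can be realized with rational endpoints, because $\sum|Q_i|\le201\varepsilon$. Consider the real functions
\begin{equation}\label{eq:star}
f=-\sigma\,\one_{[0,1]}+\sum_{i=1}^\nu u_i\one_{J_i}.
\end{equation}
We say that the island $J_i$ \emph{stores} $u_i$.

\begin{lemma}\label{L-star}
If $f\neq0$ has the form \eqref{eq:star}, then $|\langle f,G_{I,\xi}\rangle|$ attains its maximum over the waveform dictionary. Every maximizer has $\xi=0$ and $I\in\{[0,1],J_1,\dots,J_\nu\}$.
\end{lemma}

\begin{proof}
The inner products with the listed atoms are
\begin{equation}\label{eq:c}
c_0=-\sigma+\sum\tau_i^2u_i,\qquad c_i=\tau_i(u_i-\sigma).
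\end{equation}
Let $\lambda=\max_{i\ge0}|c_i|$. From $c_0=-\sigma(1-\sum\tau_i^2)+\sum\tau_ic_i$ we get
\[
|\sigma|\le1.01\lambda,\qquad \tau_i|u_i|\le1.01\lambda .
\]
In particular $\lambda>0$. We show that $|\langle f,G_{I,\xi}\rangle|\ge\lambda$ holds only for listed atoms. It suffices to treat $I\subset[0,1]$, since cutting $I$ down to $I\cap[0,1]$ strictly increases a nonzero correlation.

Suppose first that $I\subset Q_i$. Write $|I\cap J_i|=s\tau_i^2$ and $|I\setminus J_i|=s'\tau_i^2$, so that $s\le1$ and $\tau_is'\le200$. Then
\[
|\langle f,G_{I,\xi}\rangle|^2\le\lambda^2\,\frac{(s+2\tau_is')^2}{s+s'}\le\lambda^2\,\frac{s^2+804\,\varepsilon s'}{s+s'} .
\]
This is less than $\lambda^2$ unless $I=J_i$. On $J_i$ the function is constant, and so the value $\lambda$ also requires $\xi=0$.

Suppose now that $I$ lies in no $Q_i$, and put $t=|I|$. If $I$ meets $J_i$, it contains a component of $Q_i\setminus J_i$. The sum of $\tau_i$ over the islands that meet $I$ is therefore at most $t/100$, and
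\[
|\langle f,G_{I,\xi}\rangle|\le(|\sigma|+0.0101\lambda)\sqrt t .
\]
If this is at least $\lambda$, then $t>0.9$ and $|\sigma|\ge0.98\lambda$. So $I$ contains all the islands. Rescale $f$ so that $\sigma=-1$. Then $\kappa=\sum\tau_i^2|u_i|\le2\varepsilon$.

Let $\xi\neq0$ and $\rho=\min\{1,(2\pi\xi)^2\}$. We use $0\le1-\cos2\pi\xi(x-y)\le2\rho$ on $I\times I$ and the elementary bound $1-(\sin s/s)^2\ge\frac14\min\{1,s^2\}$. They give
\begin{align*}
\Big|\int_If\Big|^2-\Big|\int_If(x)e^{-2\pi i\xi x}dx\Big|^2
&=\iint_{I\times I}f(x)f(y)\big(1-\cos2\pi\xi(x-y)\big)\,dx\,dy\\
&\ge t^2\Big(1-\frac{\sin^2\pi\xi t}{(\pi\xi t)^2}\Big)-2\rho(2\kappa+\kappa^2)
\ge\frac\rho{25}-\frac{\rho}{1000}>0 .
\end{align*}
Thus modulation strictly lowers the correlation. Without modulation the correlation is $(t+\sum\tau_i^2u_i)/\sqrt t$. This is strictly increasing on $[0.9,1]$ and equals $c_0\le\lambda$ at $t=1$. Hence $\xi=0$ and $I=[0,1]$.
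\end{proof}

Consequently the two dictionaries produce the same runs on \eqref{eq:star}, and every residual has that form. Selecting $J_i$ replaces $u_i$ by $\sigma$. Selecting $[0,1]$ replaces $\sigma$ by $\sum\tau_i^2u_i$. When $\sigma\neq0$, call $J_i$ \emph{due} if $\tau_i|u_i|\ge2|\sigma|$ and \emph{quiet} if $\tau_i|u_i|\le|\sigma|/2$.

\begin{lemma}\label{L-round}
If $\sigma\ne0$ and every island is due or quiet, then MP selects each due island once, in some order, and then selects $[0,1]$. If $\sigma=0$, then MP terminates within $\nu$ iterations.
\end{lemma}

\begin{proof}
Let $A=\max\tau_i|u_i|$. If some island is due, \eqref{eq:c} shows that an island attaining $A$ has $|c_i|\ge(1-\varepsilon)A$. The interval $[0,1]$ and the quiet islands have correlation at most $(\frac12+\varepsilon)A$. So a due island is selected, and it becomes quiet. When all islands are quiet,
\[
|c_0|\ge(1-\varepsilon)|\sigma|>(\tfrac12+\varepsilon)|\sigma|\ge|c_i|\qquad(i\ge1).
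\]
If $\sigma=0$ and $A>0$, then $|c_0|\le\varepsilon A<A=\max_{i\ge1}|c_i|$. Each iteration then sets a nonzero $u_i$ to zero.
\end{proof}

We call the iterations in the first statement a \emph{round}.

The next lemma is a version of the stack encoding of \cite{Moo,KCG,SS}. Let $\M$ have $r$ tapes, each represented by two stacks. Number the states and the symbols by digits in $\{0,\dots,D-1\}$, with $0$ for the halting state and for the blank. Halted configurations, and those in which the state or a top symbol is an unused digit, are left fixed. For a large integer $B$, encode a configuration as
\[
v=(z_0,\dots,z_{2r})\in[0,D)^{2r+1}.
\]
Here $z_0$ is the state, and a stack with digits $d_0,d_1,\dots$ from the top is encoded by $\sum_{j\geq 0} d_jB^{-j}$. The \emph{mode} of $v$ is $\alpha(v)=\sum_iD^i\lfloor z_i\rfloor$. It records the state and the top digits. Let $\chi_\alpha$ be the indicator of mode $\alpha$, and fix $B$ so large that
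\begin{equation}\label{eq:mode}
0\le\sum_iD^iz_i-\alpha(v)\le\frac1{160}.
\end{equation}

Let $\cL$ be the rational vector space of affine forms in $v$, and let $\cF=\bigoplus_\alpha\chi_\alpha\cL$. An element of $\cF$ is a list of affine forms, one for each mode, and $\cL\subset\cF$. The set
\[
Y=\{1,\ 1+z_0/D,\ \dots,\ 1+z_{2r}/D\}
\]
is a basis of $\cL$ whose members take values in $[1,2]$. A \emph{test} for the mode $\alpha$ is a form
\[
F=1+40\Big(\sum_iD^iz_i-\alpha\Big)+\frac y4,\qquad y\in Y\cup\{0\}.
\]
When a test is given, we write $\chi$ for its $\chi_\alpha$.

\begin{lemma}\label{L-machine}
Let $\Phi$ be one step of $\M$. Then $y\circ\Phi\in\cF$ for every $y\in\cL$. Every test satisfies $1\le F\le2$ where $\chi=1$, and $|F|\ge32$ where $\chi=0$. The functions $1-\chi F/4$, taken over all tests, span $\cF$.
\end{lemma}

\begin{proof}
Pushing $d$ is the map $z\mapsto d+z/B$, and popping $d_0$ is $z\mapsto B(z-d_0)$. The mode determines which operations are performed, so $\Phi$ is affine on each mode. The bounds on $F$ follow from \eqref{eq:mode}. The functions $1-\chi F/4$ for $(\alpha,0)$ and $(\alpha,y)$ differ by $\chi_\alpha y/16$, and these differences span $\cF$.
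\end{proof}

The last lemma turns binary data into a pulse of prescribed small height. Let $P_\delta$ be the step function with values $1,0,1,0,1$ on five consecutive cells of lengths $22,\,2,\,1,\,9,\,10+\delta$.

\begin{lemma}\label{L-pattern}
For small $|\delta|$, the first seven selections of MP on $P_\delta$ with the wavelet dictionary are unique and are those of Table \ref{tab}. The seventh residual vanishes outside the first cell, where it equals
\begin{equation}\label{eq:height}
\frac3{25}\Big(\frac{11}{44+\delta}-\frac14\Big).
\end{equation}
\end{lemma}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
iteration & values before the iteration & selected cells & score & next best score\\
\midrule
1 & $(12,0,12,0,12)$ & 1--5 & $3564$ & $3168$\\
2 & $(3,-9,3,-9,3)$ & 2--4 & $768$ & $729$\\
3 & $(3,-1,11,-1,3)$ & 1--3 & $225$ & $2304/11$\\
4 & $(0,-4,8,-1,3)$ & 5 & $90$ & $64$\\
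5 & $(0,-4,8,-1,0)$ & 3 & $64$ & $32$\\
6 & $(0,-4,0,-1,0)$ & 2 & $32$ & $289/12$\\
7 & $(0,0,0,-1,0)$ & 4 & $9$ & $81/10$\\
\bottomrule
\end{tabular}
\caption{The run on $12P_0$. Scores are compared over the fifteen unions of consecutive cells.}
\label{tab}
\end{table}

\begin{proof}
The table and Lemma \ref{L-cells} settle $\delta=0$, and continuity gives the same selections for small $|\delta|$. After the first iteration cell 1 has the value $s=11/(44+\delta)$. After the second, cells 2 and 3 have the values $-1/12$ and $11/12$. The third leaves $s-(22s+3/4)/25$ on cell 1, which is \eqref{eq:height}. The last four iterations erase the other cells.
\end{proof}

Every sufficiently small rational number, of either sign, equals \eqref{eq:height} for a small rational $\delta$.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{T-int}}

We may assume that $\M$ starts on the blank to the left of its input. Prefix two steps that change only the state, and let $v_0,v_1,\dots$ be the resulting configurations on the input $w$. Then $v_0$ and $v_1$ are not halted, their modes do not depend on $w$, and they are affine functions of the number $z(w)=\sum_{j\ge1}w_jB^{-j}$.

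We first write down a sequence $\sigma_0,\sigma_1,\dots$ that records the computation. We then build islands for which $\sigma_k$ is the value of $\sigma$ in round $k$. The islands come in groups of equal length that store a common value. The total length of a group determines its influence on $\sigma$, while the length of one member determines when the group is due. By choosing the number of members we can set these two quantities separately.

The construction depends on a small rational $q>0$, and $\theta=q^{12}$. Implied constants depend only on $\M$.

\paragraph{Step 1: the sequence.}
Introduce one \emph{register} for each form $y\in Y\cup\{z_0\}$ and one \emph{gate} for each test. Registers and gates are called \emph{units}.

We give each unit $U$ a positive integer position $g_U$, and choose one more position $g_*$ to the right of all of these. We require that distinct positions differ by more than $40$. We also choose an integer $P>4g_*$. Say that an integer is \emph{near} a position if it is within distance $8$ of it. We need the following separation property.
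\begin{itemize}
\item[(S)] If $i$ and $k$ are near two different positions, then $k-i$ divides $P$, and $i,k$ are the only terms of $i+(k-i)\Z$ that are near a position.
\end{itemize}
To obtain it, take distinct positive rationals such that no ratio $(x''-x)/(x'-x)$ formed from three of them is an integer. Rationals close to rationally independent reals will do. Multiply them by a large common multiple of their denominators. The corresponding ratios for nearby integers are then still not integers. Finally let $P$ be a large common multiple of the finitely many differences $k-i$.

The integers $k\ge0$ are called \emph{slots}, and $[nP,(n+1)P)$ is \emph{block} $n$. In every block the unit $U$ occupies the four slots congruent to $g_U,\dots,g_U+3$ modulo $P$. The remaining slots are \emph{free}. The \emph{mirror} $\bar k$ of an occupied slot $k$ is the slot of the same unit at distance $2$. The first and third slots of a gate are its \emph{flags}, and the second and fourth are its \emph{outputs}.

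Put
\[
\sigma_k=\Theta_kx_k,\qquad\Theta_k=(-1)^{\lfloor k/P\rfloor}\theta^k ,
\]
where $x_k=q$ on free slots. On the four slots of a unit in block $n$, the values $x_k$ are
\begin{align*}
\text{register:}\quad&(y,\ y,\ -y,\ -y)&&\text{evaluated at }v_{\lceil n/2\rceil},\\
\text{gate:}\quad&(q^8F,\ H,\ -q^8F,\ -H)&&\text{evaluated at }v_{\lfloor n/2\rfloor},
\end{align*}
where
\[
H=1-\chi\,(F-q^4)/4\in[1/2,1].
\]
So the gates use the configuration of the registers in the preceding block. The registers use the image under $\Phi$ of the configuration of the gates in the preceding block. For an occupied slot,
\begin{equation}\label{eq:mirror}
\theta^{k-\bar k}\sigma_{\bar k}=-\sigma_k .
\end{equation}

A term $\sigma_k$ vanishes only in the register of $z_0$, and does so exactly when its configuration is halted. Before the first zero we have
\begin{equation}\label{eq:size}
|\sigma_k|=\mu_k\,q^{12k+e_k},\qquad \tfrac12\le\mu_k\le\mu_*,
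\end{equation}
where $\mu_*$ depends only on $\M$. Here $e_k=8$ on flags, $e_k=1$ on free slots, and $e_k=0$ otherwise.

\paragraph{Step 2: the schedule.}
The \emph{line} through $i$ with step $p$ and weight $W$ is the finite collection of distinct progressions $i+nP+p\Z$, $n\in\Z$, restricted to the slots. Each progression is a \emph{track} of weight $W$. A track \emph{visits} its terms, with one exception. Some lines will be declared \emph{switching}. When a term of a switching track is an output of a gate that has $\chi=1$ in that block, the track visits the preceding flag instead.

Each track will become a group of islands that is due at the slots it visits. We use three kinds of lines, whose parameters are fixed in Step 3.

\emph{Wires.} Let $U,V$ be units, one a register and the other a gate, where $U$ is not the register of $z_0$. Let $i\in\{g_U+1,g_U+3\}$, let $k\in\{g_V,\dots,g_V+3\}$, and let $b>0$. The wire from $i$ to $k$ of strength $b$ consists of the following lines.
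\begin{itemize}
\item The \emph{main} line passes through $i$, with step $P+k-i$ and weight $b\theta^{P+k-i}$.
\item The \emph{cancelling} line passes through $\bar i$, with step $P+k-1-\bar i$ and weight $b\theta^{P+k-\bar i}$.
\item If one of these two lines, with step $p$ and weight $W$, meets $V$ in a slot $l$, it has a \emph{companion}. This line passes through $\bar l$, with step $p+l-\bar l$ and weight $W\theta^{l-\bar l}$.
\end{itemize}
If $k$ is an output, the wire may be declared switching. This means that the main line and its companion are switching.

\emph{Ballast.} For a gate at position $g$, take a line through $g+1$ with step $g_*-g-1$ and some weight $W$, together with the line through $g+3$ with step $g_*-g-3$ and weight $W\theta^{-2}$. Each gate receives two such pairs, one switching and one not.

\emph{Clocks.} Through each free slot of block $0$ we take two lines, with steps $P$ and $2P$. They are not switching.

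Property (S) tells us which occupied slots lie on each line, modulo $P$. For a main line they are $i$ and $k$. For a cancelling line they are $\bar i$ and, if it is occupied, $k-1$. The term of a companion that precedes $\bar l$ is at distance $4$ from $i$ or $\bar i$. It is near $g_U$ but free, so $\bar l$ is the only occupied slot on the companion. A ballast line contains one output and no other occupied slot. Clocks contain none. In particular each line meets at most one slot of a gate modulo $P$, and no two consecutive terms of a track are both in gates. All steps satisfy $16<p\le2P$.

\paragraph{Step 3: the weights.}
For a track $j$ of weight $W_j$ and a slot $k\ge2P$, let $\pi_j(k)$ be its last visit before $k$. We claim that for small $q$ there are positive rational weights, independent of $w$, such that
\begin{equation}\label{eq:rec}
\sigma_k=\sum_jW_j\,\sigma_{\pi_j(k)}\qquad(k\ge2P),
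\end{equation}
and such that the weight of a line of step $p$ satisfies
\begin{equation}\label{eq:W}
c\,\theta^{p+2}\le W\le c^{-1}\theta^p
\end{equation}
with a constant $c>0$. The number of tracks will not depend on $q$.

Two consecutive visits $i<i'$ of a track of weight $W$ form a \emph{hop}. The hop adds $W\sigma_i$ to the right side of \eqref{eq:rec} for $i<k\le i'$. We sort these contributions into three classes.

(a) \emph{Deliveries.} The hops that leave a unit come in pairs: main and cancelling, a line and its companion, or two ballast lines. The two hops of a pair start at mirror slots, also when they are switched. By \eqref{eq:mirror} their contributions are opposite, and so cancel wherever both are present.

The hops of a line and its companion end at the same free slot, as do those of a ballast pair. The main and cancelling hops that leave $U$ are aimed at the slots $k$ and $k-1$ of the next block. At that slot $k$, after division by the corresponding $\Theta$, they leave the term $-b\,x_i$, with $x_i$ taken in the block they left. For a switching wire this term is multiplied by $1-\chi$, where $\chi$ belongs to $V$.

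The two choices of $i$ give opposite signs. A wire can therefore deliver $\pm b\psi$, where $\psi$ is as follows.
\[
\begin{array}{lll}
\text{target slot }k&\text{available functions }\psi&\text{their span }\cV_k\text{ at }q=0\\ \hline
\text{register slot}&H\text{ of any gate}&\cF\\
\text{flag}&y\in Y&\cL\\
\text{output}&y\text{ and }(1-\chi)y,\ y\in Y&\cL+\chi\cL
\end{array}
\]
The first row uses Lemma \ref{L-machine}. In each row the functions are evaluated at the configuration of the source unit. As a function of that configuration, the required value $x_k$ lies in $\cV_k$.

(b) \emph{Internal terms.} The two hops of a pair start two slots apart. On those two slots, which belong to the unit they leave, only the earlier hop contributes. In a register this gives multiples of $y\circ\Phi$, which lie in $\cF$.

Consider a gate on the slots $g,\dots,g+3$. Let $W'$ be the total weight of the lines through $g$. Let $W''$ and $W'''$ be the total weights of the non-switching and the switching lines through $g+1$. There is no internal term at $g$. Since $(1-\chi)H=1-\chi$, the internal terms divided by $\Theta_{g+1}$ are
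\begin{align*}
\text{at }g+1:&\quad (W'+\chi W''')\,q^{-4}F,\\
\text{at }g+2:&\quad W'q^{-4}F+W''H+W'''\big(\chi q^{-4}F+1-\chi\big),\\
\text{at }g+3:&\quad W''H+W'''(1-\chi).
\end{align*}
The first and third lie in $\cL+\chi\cL$. The second equals
\[
W'q^{-4}F+W''+W'''+\chi\,(F-q^4)\big(q^{-4}W'''-W''/4\big),
\]
and so lies in $\cL$ if $W'''=q^4W''/4$. This is the purpose of the ballast. For the gate at position $g$, we define its two ballast weights by the conditions
\begin{equation}\label{eq:ballast}
W''=4\theta^{g_*-g},\qquad W'''=q^4\theta^{g_*-g}.
\end{equation}
They are then affine functions of the wire strengths, and every internal term at a slot $k$ lies in $\cV_k$.

(c) \emph{Hops from free slots.} A hop from a free slot $i$, on a line of step $p$, contributes $\pm qW\theta^{i-k}\Theta_k$ at the slots $i<k\le i+p$. The only dependence on the computation is a factor $1-\chi$ at $k=i+p$ when that slot is an output and the line is switching. After division by $\Theta_k$, these terms are constants at free slots and lie in $\cV_k$ at occupied slots. They are the only terms that survive at free slots.

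We now choose the parameters. For each occupied slot $k$ of block $0$, select available functions $\psi_{k,1},\psi_{k,2},\dots$ that form a basis of $\cV_k$ at $q=0$. For each of them use the two wires of opposite sign, with strengths $b_0\pm t_{k,l}/2$, so that together they deliver $t_{k,l}\psi_{k,l}$. For each free slot $k$ of block $0$, give its two clocks the weights
\[
(b_1-t_k/2)\,\theta^P,\qquad(b_1+t_k/2)\,\theta^{2P}.
\]
The numbers $t_{k,l}$ and $t_k$ are unknowns, and $b_0,b_1$ are integers fixed below.

Divide \eqref{eq:rec} by $\Theta_k$ at an occupied slot, and require it as an identity in $\cV_k$. Divide it by $q\Theta_k$ at a free slot. The resulting conditions are the same in every block. They form a square linear system for the unknowns, whose coefficients are polynomials in $q$ over the rationals. It reads
\begin{align}
x_k&=\sum_lt_{k,l}\psi_{k,l}+O(q)&&(k\text{ occupied}),\label{eq:sys1}\\
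1&=t_k+\Lambda_k+O(q)&&(k\text{ free}).\label{eq:sys2}
\end{align}
Here $\Lambda_k$ is a signed sum of wire strengths, and $O(q)$ denotes an affine expression in the unknowns with coefficients $O(q)$.

To check this form, note that each weight is $\theta^p$ times an affine expression with bounded coefficients. For ballast these coefficients are $O(q)$, by \eqref{eq:ballast} and because the steps of wires exceed $P/2>2g_*$. The internal terms carry a weight times at most $\theta^{-2}$, and the terms (c) carry a factor $q$. This gives \eqref{eq:sys1}. At a free slot $k$, a hop that ends after $k$ carries a factor $\theta$. The two clock hops that end at $k$ give $-(b_1-t_k/2)+(b_1+t_k/2)=t_k$, because the sign of $\Theta$ alternates between blocks. This gives \eqref{eq:sys2}.

At $q=0$ the system is block triangular and invertible. Its solution $t_{k,l}$ does not depend on $b_0$ or $b_1$, and we fix $b_0>\max|t_{k,l}|$. Its solution $t_k$ then does not depend on $b_1$, and we fix $b_1>\max|t_k|$. For small rational $q$ the system has a rational solution close to this one. Hence the wire and clock weights are positive and satisfy \eqref{eq:W}. The wire weights are $O(\theta^{P/2})$, so the ballast weights through $g+1$ are asymptotic to the right sides of \eqref{eq:ballast}. All ballast weights therefore satisfy \eqref{eq:W} too. This proves the claim.

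\paragraph{Step 4: the islands.}
Assign an integer $\phi$ to each line. For a non-switching line let $\phi=2$ if it contains a flag, and $\phi=10$ otherwise. For a switching line let $\phi=8-e_i\in\{7,8\}$, where $i$ is the term that precedes an output on one of its tracks. This slot is free or belongs to a register with $y\in Y$, so $1\le\mu_i\le2$.

For a track of step $p$ and weight $W$, put $d=12(p-1)+\phi$. By \eqref{eq:W} and $p>16$, we have $W\ge64q^{2d}$ for small $q$. Give the track $\lceil W/(64q^{2d})\rceil$ islands of equal length $\tau^2$ and of total length $W$. Then $\tau^2$ is rational and
\[
4q^d\le\tau\le8q^d .
\]
The sum of $\tau$ over these islands is $W/\tau=O(q^{12-\phi})=O(q^2)$. For small $q$, the islands of all the tracks can therefore be placed as one system with rational endpoints.

We claim that they follow the schedule of Step 2 until the first zero of the sequence. Suppose that a track visits $i$ and that its islands store $\sigma_i$. We must show that, for $\sigma=\sigma_k$, they are quiet at each $k>i$ before the next visit and due at that visit. By \eqref{eq:size},
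\begin{equation}\label{eq:ratio}
\frac{\tau|\sigma_i|}{|\sigma_k|}=\gamma\,\frac{\mu_i}{\mu_k}\,q^{E(k)},\qquad 4\le\gamma\le8,\qquad E(k)=12(i+p-1-k)+\phi+e_i-e_k .
\end{equation}
If $q\le1/(32\mu_*)$, the islands are quiet when $E(k)\ge1$ and due when $E(k)\le-1$. For $k\le i+p-2$ we always have $E(k)\ge6$. The remaining slots are covered by five cases.
\begin{enumerate}
\item Let $\phi=2$. The line contains no output, so $i+p-1$ is not a flag. Hence $E(i+p-1)\ge1$ and $E(i+p)\le-2$.
\item Let $\phi=10$. Then $e_i\le1$. Hence $E(i+p-1)\ge2$ and $E(i+p)\le-1$.
\item Let the line be switching and $i+p$ an output. At the flag $i+p-1$ we have $E=0$, and the ratio \eqref{eq:ratio} lies between $4/|F|$ and $16/|F|$. By Lemma \ref{L-machine}, the islands are due there if $\chi=1$ and quiet if $\chi=0$. In the latter case they are due at the output, where $E=-4$.
\item Let the line be switching and $i$ a flag. The next visit is $i+p+1$. This is not an output, so $i+p$ is not a flag. Hence $E(i+p-1)\ge7$, $E(i+p)\ge2$ and $E(i+p+1)\le-8$.
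\item Let the line be switching, with $i$ not a flag and $i+p$ not an output. Then $E(i+p-1)\ge6$ and $E(i+p)\le-3$.
\end{enumerate}
This proves the claim.

\paragraph{Step 5: the signal.}
Let every island $J_i$ of the track $j$ store $u_i=\sigma_{\pi_j(2P)}$. These numbers involve only blocks $0$ and $1$, hence only $v_0$ and $v_1$. They are bounded, and they are affine functions of $z(w)$ with rational coefficients. Choose a positive integer $A$, independent of $w$, with $A\ge2\max|u_i|$, and put
\begin{equation}\label{eq:signal}
f=A\,\one_{[0,1]}+\sum_iu_i\one_{J_i}.
\end{equation}
This function is positive on $[0,1]$, and all its islands are quiet. So MP first selects $[0,1]$, and \eqref{eq:rec} gives $\sigma=\sigma_{2P}$.

Suppose that $\sigma=\sigma_k$, that no zero has occurred up to $k$, and that the islands of each track $j$ store $\sigma_{\pi_j(k)}$. By Step 4, the islands of the tracks that visit $k$ are due, and all others are quiet. By Lemma \ref{L-round}, the next round replaces the values of the due islands by $\sigma_k$ and then sets
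\[
\sigma=\sum_jW_j\,\sigma_{\pi_j(k+1)}=\sigma_{k+1}.
\]
By induction, every run follows the sequence up to its first zero.

If $\M$ does not halt, then $\sigma$ never vanishes, and neither does the residual. If $\M$ halts after $T$ steps, then $v_{T+2}$ is the first halted configuration, and the first zero lies in block $2T+3$. It is reached after between $(2T+1)P$ and $(2T+2)P$ rounds. Each round has between $1$ and $\nu+1$ iterations, where $\nu$ is the number of islands. By Lemma \ref{L-round}, the run then ends within $\nu$ further iterations.

Let $N$ be a common denominator of the endpoints of the islands. Dilate $f$ by $N$, translate it by $1/2$, and multiply it by $B^{|w|}$ times a fixed integer. The result is $f_a$ for a sequence $a$ of $N$ positive integers with $O(|w|+1)$ digits.

Finally, the construction is effective. The conditions on the positions can be tested directly. The conditions on $q$ are the invertibility of a rational linear system and finitely many inequalities between algebraic numbers. Suitable values exist, and so can be found by search. \qed

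\subsection{Proof of Theorem \ref{T-bin}}

We construct a binary signal whose runs pass through a multiple of \eqref{eq:signal}. The number $A$ may be as large as we wish, so after division by $A$ the target is
\[
f=\one_{[0,1]}+\sum_{i=1}^\nu u_i\one_{J_i}
\]
with rational $u_i$ as small as we wish. We first obtain $f$ from separated pulses, and then obtain the pulses from Lemma \ref{L-pattern}.

Put $\tau_0=\varepsilon$, $\ell=\tau_0^2$ and $L=\ell^{-2}$. Let $J_0=[-\ell,0]$, $J_\infty=[1,1+L]$ and $\beta=\ell^{-1}\int f$. Define
\[
h=-(1+\beta)\one_{J_0}+\sum_{i=1}^\nu u_i\one_{J_i}-\one_{J_\infty}.
\]
We claim that $R^2h=f$ in every run if the $u_i$ are small. The mean of $h$ on $[-\ell,1+L]$ is exactly $-1$. Selecting this interval gives $f-\beta\one_{J_0}$, and then selecting $J_0$ gives $f$.

By continuity it suffices to check that these selections are the only optimal ones when all $u_i=0$. Lemma \ref{L-cells} then leaves three candidates for the first iteration. The whole interval has score $L+1+\ell$, the interval $J_\infty$ has score $L$, and $J_0$ has score $(1+\ell)^2/\ell<L$. In the second iteration $J_0$ has score $1/\ell$, the interval $[0,1]$ has score $1$, and their union has score $0$. This proves the claim.

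For each $i\in\{0,1,\dots,\nu,\infty\}$, place a translated and dilated copy of $P_{\delta_i}$ whose first cell is $J_i$. Choose $\delta_i$ so that \eqref{eq:height} equals $\zeta$ times the value of $h$ on $J_i$, where $\zeta>0$ is a small rational. Then $\delta_i$ is rational and tends to $0$ with $\zeta$. Let $K_i$ be the union of the five cells of the $i$th copy. These intervals are disjoint for small $\zeta$, so the sum of the copies takes only the values $0$ and $1$.

We show that MP treats the copies independently. Consider a state in which each copy has undergone some initial part of the seven selections of Table \ref{tab}, and at least one copy is unfinished. We claim that every optimal interval is the next selection of an unfinished copy. There are finitely many such states, so by continuity it is enough to prove this for $\zeta=0$.

For $\zeta=0$ we have $|K_i|=2|J_i|$, finished copies vanish, and the residual $R$ satisfies $|R|\le1$. Let $\lambda^2>0$ be the largest score of an interval contained in a single $K_i$. By Lemmas \ref{L-cells} and \ref{L-pattern}, we only have to exclude an interval $I$ whose first and last cells lie in two different unfinished copies.

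Suppose that neither is the copy on $K_\infty$. Let $Q_0$ be the $100\tau_0$-neighborhood of $J_0$, which is disjoint from the other $Q_i$. Whenever $I$ meets $K_i$, it contains a component of $Q_i\setminus K_i$, of length at least $99\tau_i$. Since $|I|\le1$,
\[
\Big|\int_IR\Big|\le\lambda\sum_{K_i\cap I\ne\emptyset}\sqrt2\,\tau_i\le\frac{\sqrt2}{99}\,\lambda|I|<\lambda\sqrt{|I|}.
\]

Suppose instead that $I$ ends in $K_\infty$, and let $s=|I\cap K_\infty|\le2L$. That copy is unfinished, so Table \ref{tab} gives $\lambda^2\ge\frac9{144}\cdot\frac L{22}$, and thus $\lambda\ge\sqrt L/19$. The other $K_i$ lie to the left of $2/3$ and have total length at most $4\varepsilon^2$. Therefore
\[
\Big|\int_IR\Big|\le\lambda\sqrt s+4\varepsilon^2<\lambda\sqrt s+\frac{\lambda}{6\sqrt{3L}}\le\lambda\sqrt{s+1/3}\le\lambda\sqrt{|I|}.
\]
In neither case is $I$ optimal.

Hence, for small $\zeta$, every run on the binary signal reaches $\zeta h$ after $7(\nu+2)$ iterations and $\zeta f$ after two more. From there it behaves as in the proof of Theorem \ref{T-int}, and we enlarge $C$ by $7(\nu+2)+2$. All breakpoints are rational, so a dilation and a translation turn the signal into $f_a$ for a binary sequence $a$. The conditions on $A$ and $\zeta$ are finitely many comparisons of rational scores, so these numbers can also be found by search. \qed

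\begin{remark}
The binary sequence has exactly $3(\nu+2)$ blocks of ones, and $\nu$ depends only on $\M$. The input is carried by the lengths of the blocks and gaps. Termination is therefore undecidable even for binary sequences with a fixed number of breaks.
\end{remark}

\section{Computational Consequences}\label{sec:comp}

\begin{proof}[Proof of Corollary \ref{C-main}]
For (i) and the first part of (ii), apply Theorems \ref{T-int} and \ref{T-bin} to a machine whose halting problem is undecidable. A computable bound on the lengths of terminating runs would give a computable bound on the halting time $T$ of that machine, since those lengths are at least $T$. This proves the rest of (ii).

For (iii) we use the time hierarchy theorem for multitape machines \cite{HS}: if $t_2$ is time-constructible, $t_1(n)\geq n$ and $t_1\log t_1=o(t_2)$, then some language is decidable in time $O(t_2)$ but not in time $O(t_1)$.

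Suppose that a machine as in (iii) exists. Consider all machines with description length at most $n$ and all inputs of length $n$. There is a computable function $s(n)\ge n$ that bounds, for all these pairs, the running time of the construction in Theorem \ref{T-bin} and the resulting numbers $C$ and $g(N)$. By enlarging $s$ we may take it to be time-constructible. Choose a language that is decidable in time $O(2^{s(n)})$ but not in time $O(2^{(1-\eta/2)s(n)})$. Let $\M$ halt within $O(2^{s(n)})$ steps on the words of this language and run forever on all other words.

Given a word $w$ of large length $n$, compute the binary sequence $a$ for $(\M,w)$ and put $m=s(n)^22^{s(n)}$. Then $w$ belongs to the language if and only if $R^mf_a=0$. By assumption, all of this takes
\[
O\big(s(n)^3\,2^{(1-\eta)s(n)}\big)=O\big(2^{(1-\eta/2)s(n)}\big)
\]
steps, which is a contradiction.
\end{proof}

\begin{remark}
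Part (iii) counts steps of a Turing machine, whereas the bound $O(mN^3)$ in \cite{RV} counts arithmetic operations. It says that a single bit of information about the $m$th residual already costs time $m^{1-o(1)}$ in the worst case, whatever computable dependence on $N$ is allowed.
\end{remark}

\begin{remark}
Approximation to a given tolerance remains easy. For the wavelet dictionary, Lemma \ref{L-cells} keeps every residual on the original $N$ cells, and the best single cell carries at least $1/N$ of its energy. This gives the usual finite-dimensional estimate (compare \cite{MZ})
\[
\|R^mf_a\|_2^2\le(1-1/N)^m\|f_a\|_2^2 .
\]
Also, the variant that projects onto the span of all selected windows at each iteration terminates within $N$ iterations, since each new window enlarges that span. So the undecidability comes from updating one coefficient at a time.
\end{remark}

\section{Illustration}\label{sec:ill}

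Both outcomes occur for short binary sequences with the wavelet dictionary. For $a=(1,0,1)$ the whole interval has score $4/3$ and is selected first. The middle cell is selected next:
\[
(1,0,1)\ \longmapsto\ \big(\tfrac13,-\tfrac23,\tfrac13\big)\ \longmapsto\ \tfrac13\,(1,0,1).
\]
The run is infinite, although the signal is a sum of two pulses. This exchange between a long window and a short one inside it is the simplest form of the rounds in Lemma \ref{L-round}. In contrast, the sequence of $44$ samples given by $P_0$ terminates after seven iterations, as Table \ref{tab} shows. By Corollary \ref{C-main}, no algorithm separates these two kinds of behavior for all binary sequences.

\section{Conclusions}

Each iteration of MP with unmodulated rectangular windows is an explicit maximization over blocks of samples, yet the iterations together can carry out any computation. This holds for binary data with the wavelet dictionary, and for positive integer data of a fixed length with either dictionary. The solution of \cite{RV} therefore cannot be extended to an effective criterion for finite expansions or to a computable bound on their length.

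The signals that we construct are very long, and the simulation depends on exact cancellations. We make no claim about rounded arithmetic or typical data. We have not determined the least sample size for which termination is undecidable, nor whether Theorem \ref{T-bin} holds for the waveform dictionary.

\end{document}
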